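# The Exact Sequence Capacity of Exponential Dynamic Energy Networks, and How to Exceed $2^N$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic energy networks recall a sequence by letting slow neurons reshape the energy surface on which fast neurons descend. The Exponential Dynamic Energy Network (EDEN) was estimated to store about $\gamma^N$ memories in $N$ feature neurons, with $\gamma<4$, through an approximate calculation at a frozen state. We analyze the differential equations themselves. For every gain, every coefficient ratio in the dynamic regime and every timescale ratio above one, we prove a sharp exponential threshold for sequential recall. Its base is below both $\gamma$ and $2$, and it saturates at $3\sqrt3/4\approx1.30$ as the static regime is approached. Near that regime we also find the exact capacity for replaying the entire sequence, which is smaller still because the network stalls. We then show that these limits can be removed. When each memory has a constant number of hidden neurons tuned to its temporal context, the network replays a random sequence of length $\Gamma^N$ forever, for any prescribed base $\Gamma$. The best capacity at gain $\alpha$ is $\alpha^{\Theta(N)}$.

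## 1 Introduction

An associative memory can be described by an energy whose minima are the stored patterns [1]. Two questions have shaped the study of such models: how many patterns they hold, and how they can move from one pattern to the next.

For static memories, exponential interactions give exponential capacity [2, 3]. Lucibello and Mézard [4] located retrieval thresholds of the softmax network by treating the crosstalk as a random energy model [5]. For sequences, the classical mechanism is a delayed asymmetric interaction [6, 7]. Chaudhry et al. [8] combined asymmetric and exponential interactions in discrete time. They distinguished single-transition capacity from full-sequence capacity and obtained the base $1.964$ under a Gaussian approximation.

Karuvally, Lertsaroj, Sejnowski and Siegelmann [9] brought these ideas to continuous time with EDEN. For gain $\alpha$ and coefficient ratio $r$, their main result is a capacity of order $\gamma^N$, where
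$$\gamma=\frac{e^{\alpha r}e^{\alpha}}{\cosh(\alpha r)\cosh\alpha},$$
and they regard $2^N$ as the ceiling for any network. The calculation replaces the trajectory by a fixed point, with the fast neurons already at the target memory. It then applies mean-field and Gaussian approximations. This leaves open whether the running network traverses the sequence at such a load.

We settle this question and then go past the ceiling. Our analysis gives:

1. the escape time of EDEN at finite timescale separation;
2. the exact capacity exponent of its dynamics, below which recall lasts for exponentially many transitions;
3. the exact exponent for replay of the whole sequence near the phase boundary $r=1$, the regime in which [9] computes capacity;
4. a choice of slow synapses that gives full replay with an arbitrarily large base, and an upper bound showing that its log-capacity has optimal order.

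Several recent papers treat neighboring problems. Betteti and coauthors [10, 11] develop a slow–fast theory of input-driven Hopfield networks, including a scalar map between successive transitions. The theory in [11] assumes orthogonal patterns and leaves the softmax case open. Guo and Pasqualetti [12] obtain exponential capacity in an oscillator network, with capacity defined by recognition at the stored patterns. Mishima et al. [13] study asymmetric dense memories by generating functionals, and Kumar et al. [14] construct superpolynomially many limit cycles in synchronous networks. Our crosstalk estimate is a version of the random energy argument of [4], and the transition criterion comes from [9]. The new step is to control the nonlinear flow over exponentially many transitions. Our context code follows temporal context models [15] and the fractal encoding of symbol histories in [16].

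## 2 Results

### 2.1 Dynamic Energy Networks

Write $\langle x,x'\rangle=\frac1N\sum_i x_ix_i'$ and $\|x\|^2=\langle x,x\rangle$. The memories $\xi^\mu$ are independent and uniform on $\{\pm1\}^N$, with indices taken modulo $P$. Time is measured in units of the fast timescale, and $\tau>1$ is the slow timescale. The feature neurons $v$ and slow neurons $s$ obey
$$\dot v=y-v,\qquad \tau\dot s=v-s,\qquad y=\sum_\mu p_\mu\xi^\mu .\tag{1}$$
In EDEN, the hidden activities are
$$p_\mu=\frac{e^{\alpha Ng_\mu}}{\sum_\nu e^{\alpha Ng_\nu}},\qquad g_\mu=r\langle\xi^\mu,v\rangle+\langle\xi^{\mu-1},s\rangle .\tag{2}$$
In the notation of [9], $\alpha=\alpha_c$ and $r=\alpha_s/\alpha_c$. We work in the dynamic regime $0<r<1$. For fixed $s$, the feature neurons descend the energy $\frac N2\|v\|^2-\frac1{\alpha r}\ln\sum_\mu e^{\alpha Ng_\mu}$.

Define transition times by $t_1=0$ and $t_{k+1}=\inf\{t\ge t_k:p_{k+1}(t)\ge p_k(t)\}$.

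**Definition.** The network *recalls $L$ memories with tolerance $\epsilon$* if, for each $1\le k\le L$,

- $t_{k+1}<\infty$;
- $p_{k-1}+p_k+p_{k+1}\ge1-\epsilon$ throughout $[t_k,t_{k+1}]$;
- $\operatorname{sign}v=\xi^k$, in all $N$ coordinates, at some time in that interval.

It *replays* the sequence if this holds with $L=\infty$.

### 2.2 Escape Time at Finite Timescale Separation

The responses of $v$ and $s$ to a unit step in $y$ are
$$A(t)=1-e^{-t},\qquad B(t)=1-\frac{\tau e^{-t/\tau}-e^{-t}}{\tau-1},$$
both taken to be $0$ for $t<0$. Suppose orthogonal memories are each held for a time $T$. The next hidden neuron catches up with the current one at the end of that time if
$$rA(T)=2B(T)-B(2T).\tag{3}$$
This equation has a unique positive solution, and $T>\ln2$ (Appendix B). As $\tau\to\infty$ we have $T/\tau\to-\ln(1-\sqrt r)$, which is the estimate of [9]. Theorem 1 shows that $T$ is the large-$N$ escape time at every $\tau>1$.

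We cue EDEN with a single memory:
$$v(0)=A(T)\,\xi^0,\qquad s(0)=B(T)\,\xi^0 .$$
This is the state reached from rest by presenting $\xi^0$ for a time $T$. The *ideal trajectory* $v^{\rm id}$ continues from the cue with $y=\xi^k$ on $[(k-1)T,kT)$.

### 2.3 EDEN has a sharp capacity threshold

Consider the ideal trajectory a time $\phi\in[0,T]$ after a transition. The memory visited $j\ge0$ steps earlier has weights
$$a_j(\phi)=A(\phi+jT)-A(\phi+(j-1)T),\qquad b_j(\phi)=B(\phi+jT)-B(\phi+(j-1)T)$$
in $v$ and $s$. The current hidden neuron therefore receives the signal $G(\phi)=ra_0(\phi)+b_1(\phi)$. With independent uniform signs $X_j$, put
$$V_\phi=\sum_{j\ge0}a_j(\phi)X_j,\qquad S_\phi=\sum_{j\ge0}b_j(\phi)X_j,$$
$$\Lambda_\phi(\theta)=\mathbb E\ln\cosh(\theta rV_\phi)+\mathbb E\ln\cosh(\theta S_\phi).$$
The capacity exponent is
$$\rho_c=\min_{0\le\phi\le T}I(\phi),\qquad I(\phi)=\max_{0\le\theta\le\alpha}\big[\theta G(\phi)-\Lambda_\phi(\theta)\big].\tag{4}$$

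**Theorem 1.** *Fix $\alpha>0$, $0<r<1$, $\tau>1$ and $\rho>0$. Let $P=\lfloor e^{\rho N}\rfloor$.*

*(a) Suppose $\rho<\rho_c$. For every $\epsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, EDEN recalls $e^{cN}$ memories with tolerance $\epsilon$, and all these escape times $t_{k+1}-t_k$ are within $\epsilon$ of $T$. If $\rho$ is sufficiently small, EDEN replays the sequence with probability tending to one.*

*(b) Suppose $\rho>\rho_c$. There are constants $\epsilon>0$ and $L$ such that the probability of recalling $L$ memories with tolerance $\epsilon$ tends to zero. If also $\rho<\ln2$, the failure is visible in the feature neurons: with probability tending to one, $\|v(t)-v^{\rm id}(t)\|>\epsilon$ for some $t\le LT$.*

**Proposition 2.** *The exponent has the following properties.*

*(a) $1<e^{\rho_c}\le e^\alpha/\cosh\alpha<\min(\gamma,2)$.*

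*(b) If $r(\tau-1)\ge1$, the minimum in (4) is attained at the transition, $\phi=0$.*

*(c) For every $\tau>1$,*
$$\lim_{r\uparrow1}e^{\rho_c}=\begin{cases}e^\alpha/\cosh^2\alpha,&\alpha\le\frac12\ln3,\\[2pt] 3\sqrt3/4,&\alpha\ge\frac12\ln3.\end{cases}$$

The difference from [9] has a simple cause. At the frozen state $v=\xi^k$, $s=\xi^{k-1}$, both populations support neuron $k$, and its signal is $1+r$. Evaluating the maximum in (4) at that state gives exactly $\ln\gamma$. At a transition the signal is only $B(T)<1$, and the network must pass through such a moment at every step.

The phase boundary is also not the best operating point. For $r=1/4$ and $\tau\to\infty$, the variable $S_0$ becomes uniform on $[-1,1]$. Numerical evaluation of (4) then gives a base of about $1.45$ when $\alpha\ge2$.

### 2.4 Stalling limits full replay near the phase boundary

A full replay must survive the worst transition in the sequence. If both populations settle at $\xi^k$, the next hidden neuron leads the current one by the margin
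$$m_k=1-r+r\langle\xi^k,\xi^{k+1}\rangle-\langle\xi^{k-1},\xi^k\rangle .$$
Chance overlaps can make this margin negative. The exponential rate of that event is
$$J(r)=\max_{\theta\ge0}\big[\theta(1-r)-\ln\cosh\theta-\ln\cosh(r\theta)\big],$$
and $J(r)\sim(1-r)^2/4$ as $r\uparrow1$.

**Theorem 3.** *Fix $\alpha>0$ and $\tau>1$. There are $r_0<1$ and $\rho_0>0$ such that, for each $r\in(r_0,1)$, we have $J(r)<\rho_0$, and the following hold for $P=\lfloor e^{\rho N}\rfloor$ with probability tending to one.*

*(a) If $0<\rho<J(r)$, EDEN replays the sequence with any fixed tolerance.*

*(b) If $\rho>J(r)$, EDEN fails to recall $P$ memories at any sufficiently small fixed tolerance.*

*(c) If $J(r)<\rho\le\rho_0$, EDEN recalls $e^{(J(r)+o(1))N}$ memories and then remains at the next one forever.*

Thus the full-sequence exponent near the boundary is exactly $J(r)$. It does not depend on the gain or the timescales, and it vanishes at the boundary.

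### 2.5 Context keys give exponential capacity with any base

The slow population holds a trace of many past memories, but EDEN compares it with only one. We keep (1) and the form of the energy, and give each memory $M$ hidden neurons:
$$g_{\mu j}=r\langle\xi^\mu,v\rangle+\langle\kappa^{\mu j},s\rangle-\vartheta_{\mu j},\qquad p_\mu=\frac{\sum_{j=1}^Me^{\alpha Ng_{\mu j}}}{\sum_{\nu,j}e^{\alpha Ng_{\nu j}}}.\tag{5}$$
The slow synapses $\kappa^{\mu j}\in[-1,1]^N$ are called *keys*. EDEN is the case $M=1$, $\kappa^{\mu1}=\xi^{\mu-1}$, $\vartheta=0$.

Define the context of memory $\mu$ by $\sigma_\mu=\sum_{j\ge1}2^{-j}\xi^{\mu-j}$. The segments $\Sigma_\mu=[\sigma_\mu,\sigma_{\mu+1}]$ form a closed polygon, and $\Sigma_\mu$ points directly at $\xi^\mu$. Given a resolution $d$, the *context-keyed network* is built as follows.

- Remove a length $d/4$ from each end of $\Sigma_\mu$, and call the remainder $\Sigma_\mu^\circ$. (Keep only the midpoint if the segment is too short.)
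- Place $M$ equally spaced keys on $\Sigma_\mu^\circ$, including its endpoints.
- Set $\vartheta_{\mu j}=\frac12\|\kappa^{\mu j}\|^2$, and use the cue $v(0)=s(0)=\sigma_1$.

**Theorem 4.** *There is an absolute constant $C$ with the following property.*

*(a) Let $\Gamma\ge2$, $N\ge10$ and $P=\lfloor\Gamma^N\rfloor$. Take*
$$d=\frac1{120\,\Gamma^2},\qquad M=\lceil C\Gamma^{10}\rceil,\qquad\tau\ge M,\qquad0<r\le\frac1M,\qquad\alpha\ge C\Gamma^{11}.$$
*With probability at least $1-d^{-2}4^{-N}$, the context-keyed network replays the sequence with tolerance $e^{-N}$. On every visit to a memory $\xi^k$ it reaches*
$$\min_i v_i\xi_i^k\ge1-2e^{-\tau/2}-2e^{-N}.$$

*(b) Consider any network (1), (5) with $r\le1$, with arbitrary memories, keys, thresholds and $M$, started in $[-1,1]^{2N}$. If it recalls all $P$ memories with tolerance $1/2$, then $P\le6\,(e^2\lceil\alpha\rceil)^{2N}$.*

None of the parameters in (a) depends on $N$, and the hidden layer remains linear in $P$. Any $\Gamma>4$ exceeds both $2^N$ and $\gamma^N$ by an exponential factor, with every bit of every memory correct. At such lengths patterns necessarily recur, and their contexts tell the occurrences apart. Together, (a) and (b) show that the optimal full-sequence capacity at large gain is $\alpha^{\Theta(N)}$.

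## 3 Biological Relevance

The hidden and slow neurons of EDEN were compared in [9] with the time cells and ramping cells recorded in [17]. Under that reading, our results suggest two interpretations, which we have not tested against data. First, intrusions from unrelated memories should be most likely around transitions, where the signal is weakest. Second, there is a computational benefit to having several time cells per item, each tuned both to elapsed time and to the preceding items. The keys of Section 2.5 have this tuning.

## 4 Discussion

The capacity of a dynamic energy network is determined along its whole trajectory. For EDEN, crosstalk at the weakest phase fixes the exponent $\rho_c$. Near the phase boundary, rare unfavorable overlaps fix the smaller exponent $J(r)$ for full replay. Neither bound is intrinsic to the two-timescale architecture, and neither is $2^N$. A hidden layer that reads the history in the slow population can reach any exponential base.

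**Limitations.** (1) Theorems 1 and 3 take $N\to\infty$ at fixed parameters. (2) Their converse parts use a small tolerance that depends on the load, so they do not exclude looser forms of recall that pass through mixed states. (3) We do not compute $r_0$. For $r\le r_0$ we show only that the full-sequence exponent is positive and at most $\rho_c$. (4) Theorem 4 concerns a modified network, and its constants are large. The constant in the exponent of $\alpha^{\Theta(N)}$ is located only between $1/11$ and $2$.

## Appendix A. Methods

The cube $[-1,1]^{2N}$ is invariant under (1). We measure the distance between states by $\max(\|v-v'\|,\|s-s'\|)$, for which every field $g_\mu$ is $2$-Lipschitz. If $y$ is clamped to a constant $\xi$, then with $z=e^{-t/\tau}$,
$$v(t)=\xi+(v(0)-\xi)z^\tau,\qquad s(t)=\xi+(s(0)-\xi)z+(v(0)-\xi)\frac{z-z^\tau}{\tau-1}.\tag{6}$$
The functions $A$ and $B$ increase to $1$, and $B\le A$. A nontrivial linear combination of $e^{-t}$ and $e^{-t/\tau}$ has at most one zero, at which it changes sign.

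We also use the boundary value $r=1$ as a reference. There we set $T=\infty$ and let $\phi\in[0,\infty]$. The weights are $a_0=A$, $a_1=1-A$, $b_0=B$, $b_1=1-B$, and $a_j=b_j=0$ for $j\ge2$.

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use Cramér's theorem in the following form. For bounded, centered, i.i.d. variables $Y_i$ and $0<x<\operatorname{ess\,sup}Y_1$,
$$\frac1N\ln\Pr\Big[\sum_{i\le N}Y_i\ge Nx\Big]\to-\max_{\theta\ge0}\big[\theta x-\ln\mathbb Ee^{\theta Y_1}\big],$$
and the limit is continuous in $x$.

## Appendix B. Escape Time

Suppose the memories are orthonormal, the previous one was held for a time $U$, and the current one has been held for a time $t$. Put $z=e^{-t/\tau}$ and $w=e^{-U/\tau}$. The next neuron leads the current one by
$$\begin{aligned}D(z,w)&=2B(t)-B(t+U)-rA(t)\\&=1-r-\frac{\tau(2-w)}{\tau-1}z+\Big(r+\frac{2-w^\tau}{\tau-1}\Big)z^\tau .\end{aligned}\tag{7}$$
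This is convex in $z$ and nondecreasing in $w$, and $D(1,w)=-B(U)$.

When all holding times equal $T$, the neuron $j\ge1$ steps behind has field $ra_j+b_{j+1}=H(\phi+(j-1)T)$, where
$$H(t)=r[A(t+T)-A(t)]+B(t+2T)-B(t+T).$$

**Lemma 5.** *For $0<r<1$, equation (3) has a unique positive solution. The number $q=e^{-T/\tau}$ is continuous in $r\in(0,1]$. For every $r\in(0,1]$:*

*(a) $D(w,w)<0$ for $q<w<1$, and $D(w,w)>0$ for $0<w<q$.*

*(b) $T>\ln2$ and $B'(2T)\le B'(T)$.*

*(c) $H$ is strictly decreasing, and $G(\phi)\ge H(0)=B(T)$ on $[0,T]$.*

*Proof.* Let $F(t)=2B(t)-B(2t)$. A direct calculation gives
$$\frac{F(t)}{A(t)}=\frac{A(t)}{\tau-1}\Big[\tau\Big(\frac{1-z}{1-z^\tau}\Big)^2-1\Big].\tag{8}$$
By convexity of $z^\tau$, the ratio $(1-z)/(1-z^\tau)$ increases from $1/\tau$ to $1$ as $t$ increases. So $F/A$ is first negative and then increases strictly from $0$ to $1$. This gives existence, uniqueness and continuity. It also gives (a), because $D(w,w)=F(U)-rA(U)$.

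For $r=1$, parts (b) and (c) follow from $H(t)=e^{-t}$ and $G=1+A-B$. Now let $r<1$.

We have $B'(2t)=B'(t)(z+z^\tau)$, so $F'=2B'(t)(1-z-z^\tau)$. The last factor increases with $t$. Since $F(0)=0<F(T)$, it is positive at $T$, that is, $q+q^\tau<1$. As $q^\tau<q$, this proves (b).

Equation (3) gives $H(0)=G(0)=G(T)=B(T)$. Both $H'$ and $G'$ are combinations of $e^{-t}$ and $e^{-t/\tau}$. By (b), $H'(0)<0$. Since $H$ is positive and tends to $0$, its derivative cannot change sign. Finally, $G'(0)=r+B'(T)>0$, so $G$ rises and then falls on $[0,T]$. ∎

As $\tau\to\infty$, equations (3) and (8) force $T\to\infty$ and then $(1-q)^2\to r$. This is the limit quoted in Section 2.2.

## Appendix C. Network Dynamics

This appendix is deterministic. Fix a reference value $r_*\in(0,1]$. The quantities $T,q,a_j,b_j,G,H,D$ refer to $r_*$, while the network and its cue use a nearby value $r<1$. Constants in $O(\cdot)$ depend only on $\alpha$, $\tau$ and $r_*$.

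Put $t_0=-T(r)$, and regard the cue as produced from rest with $p_0=1$ on $[t_0,0]$. Define
$$\mathrm{leak}_k=1-p_{k-1}-p_k-p_{k+1},\qquad\omega_k(t)=\int_{t_k}^te^{-(t-t')}\big(1-p_k(t')\big)\,dt'.$$
Given parameters $\delta,\eta,K$, we use three notions.

- Step $j$ is *clean* if $t_{j+1}<\infty$, $|e^{-(t_{j+1}-t_j)/\tau}-q|\le\delta$, and $\omega_j\le\eta$ on $[t_j,t_{j+1}]$.
- Index $k$ is *regular* if $|\langle\xi^i,\xi^j\rangle|\le\eta$ for all distinct $i,j\in\{k-K-1,\dots,k+1\}$.
- The *reference state* at phase $\phi$ is
$$W_k(\phi)=\sum_{j=0}^{\min(k,K)}\big(a_j(\phi)\xi^{k-j},\ b_j(\phi)\xi^{k-j}\big).$$

Each family of weights is nonnegative and sums to at most one. Suppose $k\ge1$ is regular and $\eta,|r-r_*|\le\beta$. Then every state within distance $O(\beta)$ of $W_k(\phi)$ satisfies
$$g_k=G(\phi)+O(\beta),\qquad g_{k-j}\le H(\phi+(j-1)T)+O(\beta)\quad(1\le j\le K).\tag{9}$$

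**Lemma 6.** *For every sufficiently small $\beta>0$ there are $\delta,\eta\in(0,\beta]$, an integer $K\ge2$, constants $\zeta_0,C_1>0$ and a neighborhood $\mathcal U$ of $r_*$ with the following property. Let $r\in\mathcal U\cap(0,1)$ and $\zeta:=\epsilon+N^{-1/2}\le\zeta_0$. Then step $0$ is clean.*

*Suppose further that steps $0,\dots,k-1$ are clean, $k$ is regular, and $g_k\ge g_{k-1}$ at time $t_k$. Put $t^\dagger=\inf\{t\ge t_k:\mathrm{leak}_k>\epsilon\}$.*

*(i) For $t_k\le t\le\min(t^\dagger,t_{k+1})$, the state is within $\beta$ of $W_k(\min(t-t_k,T))$.*

*(ii) If $t^\dagger\ge t_{k+1}$, one of two alternatives holds. Either step $k$ is clean and $\operatorname{sign}v(t_{k+1})=\xi^k$, or $t_{k+1}=\infty$ and $\operatorname{sign}v(t)=\xi^k$ for all large $t$. The first holds if $m_k\ge C_1\zeta$, and the second if $m_k\le-C_1\zeta$.*

*Proof.* We choose the constants in the order $\delta,\eta,K,\mathcal U,\zeta_0$. In addition to the smallness conditions below, we require:

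- $(q+\delta)^\tau<1/2$, so that clean steps last longer than $\ln2$;
- $\delta<q/2$ if $q>0$;
- $1-B(K\ln2)\le\eta$;
- $|r-r_*|\le\eta$ and $|e^{-T(r)/\tau}-q|\le\delta$ on $\mathcal U$, which makes step $0$ clean.

Put $z=e^{-(t-t_k)/\tau}$. Let $\bar t$ be the earliest of $t^\dagger$, $t_{k+1}$, the first time that $\omega_k=\eta$, and the time that $z=q-\delta$. The last of these is infinite if $q=0$. We work on $[t_k,\bar t\,]$ and show that the last two stopping conditions are never met.

*Step 1: the state follows the reference.* Drive (1) from rest with $y=\xi^j$ on $[t_j,t_{j+1})$ for $j<k$, and with $y=\xi^k$ afterwards. Every coordinate of the true $v$ differs from this driven solution by at most
$$2\omega_k(t)+2\sum_{j<k}e^{-(t-t_{j+1})}\omega_j(t_{j+1})\le6\eta .$$
The same bound holds at earlier times, and hence also for $s$.

In the driven solution, the weights of $\xi^{k-j}$ are increments of $A$ and $B$. As $\delta\to0$, each converges to $a_j(\phi)$ or $b_j(\phi)$, where $\phi=\min(t-t_k,T)$, uniformly in $t$ and $k\ge j$. The weights beyond depth $n$ total at most $1-B(n\ln2)$, so the convergence is uniform in $\ell^1$. Choosing $\delta$ and then $\eta$ small proves the bound in (i) up to time $\bar t$.

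*Step 2: the previous neuron switches off.* We have
$$\frac d{dt}(g_k-g_{k-1})=r\langle\xi^k-\xi^{k-1},y\rangle+r\langle\xi^{k-1}-\xi^k,v\rangle+\tfrac1\tau\langle\xi^{k-1}-\xi^{k-2},v-s\rangle .$$
While $p_k\ge p_{k-1}$, the first term is at least $-O(\eta+\epsilon)$. Up to errors $O(\beta+t-t_k)$, the second term is $r_*A(T)\ge r_*/2$. Up to the same errors, the third is $2B'(T)-B'(2T)\ge0$, or $B'(T)\ge0$ if $k=1$.

Hence the derivative is at least $r_*/4$ for $t-t_k\le t_\circ$, where $t_\circ\in(0,\ln2)$ is a small constant. At later times, (9) and Lemma 5(c) give
$$g_k-g_{k-1}\ge H(0)-H(t_\circ)-O(\beta),$$
which exceeds a positive constant. So $p_{k-1}\le e^{-cN\min(t-t_k,1)}$ for a constant $c>0$, and neuron $k-1$ contributes $O(1/N)$ to $\omega_k$.

*Step 3: the transition time is trapped.* Let $\Delta=g_{k+1}-g_k$. Let $\Delta^0(z)$ be the same difference along the solution (6) that starts from the true state at $t_k$ with $y=\xi^k$. Then
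$$\Delta^0(z)=m_k+c'z+c''z^\tau .$$
By Step 1 and regularity, these three coefficients are within $O(\eta)$ of those of $D(z,w)$, where $w=e^{-(t_k-t_{k-1})/\tau}$. Thus $\Delta^0$ is convex, and $\Delta^0(1)\le-c_0$ with $c_0=B(\ln2)/2$. Also $\Delta=\Delta^0+O(\eta)$, because $\omega_k\le\eta$.

Since $|w-q|\le\delta$, Lemma 5(a) gives
$$D(q+\delta,w)\le D(q+\delta,q+\delta)<0,$$
and, if $q>0$,
$$D(q-\delta,w)\ge D(q-\delta,q-\delta)>0 .$$
Take $\eta$ small compared with these margins. By convexity, $\Delta<0$ while $z\ge q+\delta$. If $z$ reached $q-\delta$, we would have $\Delta>0$, which is impossible up to time $t_{k+1}$. So this stopping condition is not met.

*Step 4: the next neuron does not activate early.* Let $\dot a_+=p_{k+1}-a_+$ and $\tau\dot b_+=a_+-b_+$, both starting from zero at $t_k$. By Step 2 and the bound on the leak, $\omega_k=a_++O(\zeta)$. For the same reasons, $v$ and $s$ differ from the clamped solution by $a_+(\xi^{k+1}-\xi^k)$ and $b_+(\xi^{k+1}-\xi^k)$, up to $O(\zeta)$. Therefore
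$$\Delta=\Delta^0+(2r_*+O(\eta))\,a_+-(1+O(\eta))\,b_++O(\zeta).\tag{10}$$

We claim that $a_+=O(\zeta)$. Let $t'$ be the first time that $\Delta=-N^{-1/2}$. Until then $p_{k+1}\le e^{-\alpha\sqrt N}$, so $a_+,b_+=O(\zeta)$. We may therefore assume $t'<\bar t$. If $z'$ is the value of $z$ at $t'$, then $\Delta^0(z')=O(\zeta)$.

Convexity and $\Delta^0(1)\le-c_0$ imply $\Delta^0(z)-\Delta^0(z')\ge\frac{c_0}2(z'-z)$ for $z\le z'$. Since $\Delta\le0$, equation (10) gives, on $[t',\bar t\,]$,
$$\tfrac{c_0}2(z'-z)+(2r_*-O(\eta))\,a_+\le(1+O(\eta))\,b_++O(\zeta).\tag{11}$$

If $r_*=1$, apply (11) at times where $a_+$ equals its running maximum. There $b_+\le a_+$, so $a_+=O(\zeta)$.

If $r_*<1$, then $z'\ge q/2>0$. Also $b_+\le(t-t')^2+O(\zeta)$ for $t-t'\le1$. In this range, (11) yields
$$c\,(t-t')\le2(t-t')^2+O(\zeta)$$
for a constant $c>0$. For small $\zeta$, this fails when $t-t'$ is a large constant multiple of $\zeta$. Hence $\bar t-t'=O(\zeta)$, and again $a_+=O(\zeta)$.

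*Conclusion.* For small $\zeta_0$ we have $\omega_k=O(\zeta)<\eta$. So $\bar t=\min(t^\dagger,t_{k+1})$, which proves (i).

Suppose $t^\dagger\ge t_{k+1}$. If $t_{k+1}<\infty$, Step 3 shows that step $k$ is clean. Whenever $z\le q+\delta$,
$$v_i\xi_i^k\ge1-2(q+\delta)^\tau-2\eta>0$$
for small $\eta$, which gives both statements about signs. Finally, (10) now reads $\Delta=\Delta^0+O(\zeta)$. We have $\Delta^0\to m_k$ as $t\to\infty$, and $\Delta^0\le\max(m_k,-c_0)$ by convexity. This decides the alternative when $|m_k|\ge C_1\zeta$. ∎

The hypothesis $g_k\ge g_{k-1}$ at $t_k$ is automatic for $k\ge2$. For $k=1$ and random memories, the difference has mean $B(T)-rA(T)=B(2T)-B(T)>0$, where $T=T(r)$. By Hoeffding's inequality it is positive except with exponentially small probability. We discard that event below.

## Appendix D. Capacity

### D.1 EDEN below the threshold

**Lemma 7.** *Let $r_*\in(0,1]$ and $0<\rho_0<\rho_c(r_*)$, and take $\beta$ sufficiently small in Lemma 6. There is $c_1>0$ such that the following holds for $0<\rho\le\rho_0$, $r\in\mathcal U$ and large $N$. Each index $k\ge1$ is, with probability at least $1-e^{-c_1N}$, **good**: it is regular, and $\mathrm{leak}_k\le e^{-c_1N}$ at every state within $\beta$ of the curve $W_k$.*

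*Proof.* Regularity follows from Hoeffding's inequality. By (9) and Lemma 5(c), the fields of neurons $k-K,\dots,k-2$ lie a fixed amount below $g_k$. It remains to bound
$$Z=\sum_{\nu\notin\{k-K,\dots,k+1\}}e^{\alpha Ng_\nu}.$$
For these $\nu$, the patterns $\xi^\nu$ and $\xi^{\nu-1}$ are independent of the window $\xi^{k-K},\dots,\xi^k$.

Choose a finite set of phases whose weight sequences form a $\beta$-net in $\ell^1$. Fix one such phase $\phi$, and evaluate $Z$ at $(v,s)=W_k(\phi)$ with $r=r_*$. Let $\theta\in(0,\alpha]$ attain $I(\phi)$, and put $\lambda=\rho_c(r_*)-\rho_0$. Since $x\mapsto x^{\theta/\alpha}$ is subadditive,
$$\mathbb E\big[Z^{\theta/\alpha}\mid\text{window}\big]\le Pe^{N\hat\Lambda(\theta)},\qquad\hat\Lambda(\theta)=\frac1N\sum_i\big[\ln\cosh(\theta r_*v_i)+\ln\cosh(\theta s_i)\big].$$
The summands of $\hat\Lambda$ are bounded and i.i.d. By Jensen's inequality, truncating the weights can only lower their mean. So $\hat\Lambda(\theta)\le\Lambda_\phi(\theta)+\lambda/4$ except with exponentially small probability. On this event, Markov's inequality gives
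$$\Pr\big[Z\ge e^{N(\alpha G(\phi)-\lambda/4)}\mid\text{window}\big]\le e^{N(\rho_0-I(\phi)+\lambda/2)}\le e^{-N\lambda/2}.$$
Take a union bound over the net. Moving to any state within $\beta$ of the curve, and from $r_*$ to $r$, changes each field by $O(\beta)$. For $\beta$ small compared with $\lambda$, the ratio $Z/e^{\alpha Ng_k}$ remains exponentially small. ∎

*Proof of Theorem 1(a).* Take $r_*=r$ and $\rho\le\rho_0<\rho_c$. We may decrease $\epsilon$. For small $\beta$, a regular index has $m_k\ge1-r-2\eta\ge C_1\zeta$.

Suppose that the steps before $k$ are clean and that $k$ is good. If $t^\dagger$ were finite and at most $t_{k+1}$, Lemma 6(i) would give $\mathrm{leak}_k(t^\dagger)\le e^{-c_1N}<\epsilon$, a contradiction. So Lemma 6(ii) applies, step $k$ is clean, and memory $k$ is recalled. Its escape time is $T+O(\beta)$.

The first $e^{c_1N/2}$ indices are all good with probability at least $1-e^{-c_1N/2}$, and induction proves the first claim. For $k\ge K$, goodness depends only on $k$ modulo $P$. So if $\rho\le\min(\rho_0,c_1/2)$, all indices are good with probability tending to one, and the induction never stops. ∎

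### D.2 EDEN above the threshold

*Proof of Theorem 1(b).* By continuity of $I$, choose $\phi\in(0,T)$ with $\lambda=\rho-I(\phi)>0$, and write $G=G(\phi)$. Apply Lemma 6 with $r_*=r$ and with $\beta$ small compared with $\lambda$ and $T-\phi$. Put $L=K$. We first bound $Z$ from below at the state $W_K(\phi)$.

Let $\tilde\Lambda$ and $\tilde I$ be the versions of $\Lambda_\phi$ and $I(\phi)$ with the weights truncated at depth $K$. Then $\tilde I=I(\phi)+O(\beta)$. Let $\theta$ attain $\tilde I$, and set
$$x=\tilde\Lambda'(\theta),\qquad\mathcal E=\theta x-\tilde\Lambda(\theta).$$
Since $\tilde\Lambda'(0)=0<G$, either $x=G$, or else $\theta=\alpha$ and $x\le G$. In both cases,
$$\mathcal E\le\tilde I,\qquad\alpha x-\mathcal E=\alpha G-\tilde I .$$

Condition on the window. By the law of large numbers, $\hat\Lambda(\theta)\to\tilde\Lambda(\theta)$ and $\hat\Lambda'(\theta)\to x$ in probability. Tilt the law of $(\xi^\nu,\xi^{\nu-1})$ by the density $e^{N(\theta g_\nu-\hat\Lambda(\theta))}$. The coordinates remain independent, and $g_\nu$ has tilted mean $\hat\Lambda'(\theta)$ and variance at most $2/N$. Applying Chebyshev's inequality and undoing the tilt gives
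$$\Pr\big[\,|g_\nu-x|\le\beta\mid\text{window}\big]\ge e^{-N(\mathcal E+O(\beta))}.$$

The sum $Z$ contains at least $P/3$ indices of which no two are consecutive. Their fields are conditionally independent. The number of them with $|g_\nu-x|\le\beta$ is therefore binomial, with mean at least $e^{N(\rho-\mathcal E-O(\beta))}\to\infty$. With probability tending to one,
$$Z\ge e^{N(\rho-\mathcal E+\alpha x-O(\beta))}\ge e^{N(\alpha G+\lambda/2)}.\tag{12}$$
With probability tending to one, the indices $1,\dots,K$ are also regular.

On these events, suppose that $K$ memories are recalled with a small tolerance $\epsilon$. By Lemma 6, steps $1,\dots,K$ are clean. Hence $t_K+\phi<t_{K+1}$, and the state at time $t_K+\phi$ is within $\beta$ of $W_K(\phi)$. There $g_{K+1}\le g_K$, so by (9) the fields of neurons $K-1$, $K$ and $K+1$ are at most $G+O(\beta)$. By (12) their total activity tends to zero, which contradicts recall.

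Now let $\rho<\ln2$. A union bound gives $c'>0$ such that, with probability tending to one, $\langle\xi^\nu,\xi^K\rangle\le1-c'$ for all $\nu\ne K$. Suppose $\|v-v^{\rm id}\|\le\epsilon$ on $[0,KT]$. Then $s$ is also within $\epsilon$ of its ideal value.

The ideal state at time $(K-1)T+\phi$ is $W_K(\phi)$, and all fields change at rate at most $4$. So for small $\epsilon$, (12) gives $p_K\le1/2$ on a subinterval of $[(K-1)T,KT]$ whose length does not depend on $N$ or $\epsilon$. On it,
$$\frac d{dt}\langle\xi^K,v^{\rm id}-v\rangle=1-\langle\xi^K,y\rangle-\langle\xi^K,v^{\rm id}-v\rangle\ge\frac{c'}2-\epsilon .$$
For small $\epsilon$, this overlap changes by more than $2\epsilon$, a contradiction. ∎

### D.3 Properties of the exponent

*Proof of Proposition 2.* We have $G\ge B(T)$ and $|V_\phi|,|S_\phi|\le1$, which gives a lower bound on $\rho_c$. At $\phi=0$, Jensen's inequality conditional on $X_1$ gives an upper bound:
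$$\max_{0\le\theta\le\alpha}\big[\theta B(T)-2\ln\cosh\theta\big]\le\rho_c\le\max_{0\le\theta\le\alpha}\big[\theta B(T)-\ln\cosh(\theta rA(T))-\ln\cosh(\theta B(T))\big].$$
The lower bound is positive, including at $r=1$. Since $x-\ln\cosh x$ increases from $0$ to $\ln2$, the upper bound proves (a).

As $r\uparrow1$, both bounds tend to $\max_{0\le\theta\le\alpha}[\theta-2\ln\cosh\theta]$. The unconstrained maximizer satisfies $\tanh\theta=1/2$, which gives (c).

For (b), fix $\theta$ and put $x=e^{-\phi}$, $z=e^{-\phi/\tau}$. By (6), the quantities $V_\phi$, $S_\phi$ and
$$G=r(1-x)+B(T)z+A(T)\frac{z-x}{\tau-1}$$
are affine in $(x,z)$. So $\theta G-\Lambda$ extends to a concave function of $(x,z)$. The arc $z=x^{1/\tau}$, $q^\tau\le x\le1$, lies in the triangle with vertices $(1,1)$, $(q^\tau,q)$ and $(q^\tau,1)$.

The first two vertices are the phases $0$ and $T$, and they give the same value. Passing from the first vertex to the third leaves the law of $V$ unchanged and raises $G$ by at least $rA(T)$. It changes $S$ by $(V_0-X_0)A(T)/(\tau-1)$, whose mean absolute value is $A(T)/(\tau-1)$. Since $\ln\cosh$ is $1$-Lipschitz, the value does not decrease when $r(\tau-1)\ge1$. So $\phi=0$ is a minimizer for every $\theta$. ∎

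### D.4 EDEN near the phase boundary

*Proof of Theorem 3.* Apply Lemmas 6 and 7 with $r_*=1$ and $\rho_0=\rho_c(1)/2$. The constant $c_1$ does not depend on $r\in\mathcal U$. Since $J(r)\to0$, we can choose $r_0$ so that $(r_0,1)\subset\mathcal U$ and $J(r)<\min(\rho_0,c_1/2)$ on this interval. Fix such an $r$, and write $J=J(r)$.

The variable $1-r-m_k$ is the average of $N$ independent copies of $X_1-rX_2$. Margins whose indices are at cyclic distance at least three from one another are independent. Cramér's theorem and the continuity of its rate give two facts, each with probability tending to one.

1. If $0<\ell<J$, there is a constant $m>0$ such that $m_k\ge m$ for all $k\le e^{\ell N}$.
2. If $J<\ell<\rho$, there is a constant $m>0$ such that $m_k\le-m$ for some $k\le e^{\ell N}$.

In each case, take $\epsilon$ small enough that $\zeta\le\zeta_0$ and $C_1\zeta\le m$ for large $N$.

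For (a), all indices are good with probability tending to one. Fact 1 with $\ell=\rho$ covers all margins. The induction of Section D.1 then continues forever.

For (b), choose $J<\ell<\min(\rho,c_1/2)$. With probability tending to one, all indices up to $e^{\ell N}$ are regular, since the bound on irregularity does not depend on the load. If all these memories were recalled, Lemma 6(ii) would make each step clean in turn. At the index supplied by Fact 2 it would instead give $t_{k+1}=\infty$, a contradiction.

For (c), the indices up to $e^{c_1N/2}$ are good, so the leak stays below $\epsilon$ during those steps. By Lemma 6(ii), recall continues until the first $k$ with $t_{k+1}=\infty$, and the network then remains at $\xi^k$. Facts 1 and 2, with $\ell$ arbitrarily close to $J$, place this index at $e^{(J+o(1))N}$. ∎

### D.5 The context-keyed network

Call the context polygon *$d$-separated* if any two segments that are not consecutive in the cycle are at distance at least $d$. The next lemma holds for arbitrary binary memories.

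**Lemma 8.** *Let $P\ge4$ and $0<d\le1$, and suppose the polygon is $d$-separated. Put $\eta=10^{-5}d^5$. If*
$$r+\frac4\tau+\frac2M\le\frac\eta8,\qquad PMe^{-\alpha N\eta/4}\le\eta e^{-N},\tag{13}$$
*then the context-keyed network replays the sequence with the tolerance and accuracy stated in Theorem 4(a).*

*Proof.* We show that the trajectory stays in a thin tube around the polygon. Its distance from the current segment's line contracts along each segment and is preserved at each corner.

*Step 1: reduction to one variable.* The variable $u=s+(v-s)/\tau$ stays in $[-1,1]^N$ and satisfies $\tau\dot u=y-u$ exactly. Also $\|u-s\|\le2/\tau$. In this proof we measure time in units of $\tau$, so that $u'=y-u$.

Let $Q_\mu=\operatorname{dist}(u,\Sigma_\mu^\circ)^2$. We have
$$g_{\mu j}=r\langle\xi^\mu,v\rangle+\tfrac12\|s\|^2-\tfrac12\|s-\kappa^{\mu j}\|^2,$$
and each point of $\Sigma_\mu^\circ$ is within $1/M$ of a key. So $\max_jg_{\mu j}$ is within $r+4/\tau+2/M\le\eta/8$ of $\frac12\|s\|^2-\frac12Q_\mu$. Consequently,
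$$Q_\nu\ge Q_\mu+\eta\quad\Longrightarrow\quad p_\nu\le Me^{-\alpha N\eta/4}p_\mu .\tag{14}$$
Call $\nu$ *silent* if $Q_\nu\ge Q_\mu+\eta$ for some $\mu$. By (13), the silent memories have total activity at most $\eta e^{-N}$.

*Step 2: the tube.* Let $\ell_\mu\le1$, $e_\mu$ and $\mathcal L_\mu$ be the length, unit direction and line of $\Sigma_\mu$. Put
$$n_\mu=e_{\mu-1}+e_\mu,\qquad f_\mu(u)=\langle u-\sigma_\mu,n_\mu\rangle .$$
Let $\ell=\min(\ell_{\mu-1},\ell_\mu)$. One of the points $\sigma_\mu-\ell e_{\mu-1}$ and $\sigma_\mu+\ell e_\mu$ is a neighboring vertex, so the two points lie on nonconsecutive segments. Hence
$$\min(\ell_{\mu-1},\ell_\mu)\,\|n_\mu\|\ge d .\tag{15}$$
In particular $\|n_\mu\|\ge d$. Separation of $\Sigma_{\mu-1}$ and $\Sigma_{\mu+1}$ gives $\ell_\mu\ge d$. Note also that $\langle e_{\mu-1},n_\mu\rangle=\langle e_\mu,n_\mu\rangle=\|n_\mu\|^2/2$.

Set $R=d^2/100$ and define the cell
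$$\mathcal C_\mu=\{u:\operatorname{dist}(u,\mathcal L_\mu)\le2R,\ f_\mu(u)\ge0,\ f_{\mu+1}(u)\le0\}.$$
If $u$ is within $2R$ of $\mathcal L_\mu$, its axial coordinate $x=\langle u-\sigma_\mu,e_\mu\rangle$ satisfies
$$\Big|x-\frac{2f_\mu}{\|n_\mu\|^2}\Big|\le\frac d{25},\qquad\Big|x-\ell_\mu-\frac{2f_{\mu+1}}{\|n_{\mu+1}\|^2}\Big|\le\frac d{25}.\tag{16}$$
Thus the cell lies within $d/12$ of $\Sigma_\mu$, and $Q_\mu\le(d/3)^2$ on it.

The *entry layer* of the cell is the part where $f_\mu\le2\eta/d$. Its *exit layer* is the part where $f_{\mu+1}\ge-2\eta/d$. By (16), each layer lies within $d/12$ of its vertex, so the two layers are disjoint.

*Step 3: which memories are active.* Let $u\in\mathcal C_\mu$. Every $\nu\notin\{\mu-1,\mu,\mu+1\}$ has $Q_\nu\ge(11d/12)^2$ and is silent. We claim that $\mu+1$ is silent outside the exit layer.

If $x<d/4$, then $u$ is within $d/3$ of $\sigma_\mu\in\Sigma_{\mu-1}$. So $Q_{\mu+1}\ge(2d/3)^2$, and $\mu+1$ is silent.

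If $x\ge d/4$, let $\pi=\sigma_{\mu+1}+ae_{\mu+1}$ be the point of $\Sigma_{\mu+1}^\circ$ nearest to $u$. Here $a\ge d/4$. Its mirror image $\pi'=\sigma_{\mu+1}-ae_\mu$ either lies in $\Sigma_\mu^\circ$ or has axial coordinate below $d/4\le x$. In both cases $Q_\mu\le\|u-\pi'\|^2$. Therefore
$$Q_{\mu+1}-Q_\mu\ge\|u-\pi\|^2-\|u-\pi'\|^2=-2af_{\mu+1}\ge\tfrac d2|f_{\mu+1}|,$$
which proves the claim. Reversing the orientation shows that $\mu-1$ is silent outside the entry layer.

*Step 4: the layers are crossed quickly.* In a layer at the vertex $\sigma_\nu$, the drive $y$ is within $2\eta$ of the segment $[\xi^{\nu-1},\xi^\nu]$. We have $\xi^{\nu-1}-\sigma_\nu=\ell_{\nu-1}e_{\nu-1}$ and $\xi^\nu-\sigma_\nu=2\ell_\nu e_\nu$. So (15) gives
$$f_\nu'=\langle y-u,n_\nu\rangle\ge\|n_\nu\|\Big(\frac d2-\frac d{12}-2\eta\Big)\ge\frac{d^2}4 .$$
Thus the trajectory cannot leave a cell backwards. During a passage through a cell, each layer is crossed only once, in time at most $8\eta/d^3$.

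*Step 5: the tube is invariant.* Suppose that at time $0$ we have $f_\mu=0$ and $\operatorname{dist}(u,\mathcal L_\mu)\le R$. The cue satisfies this with $\mu=1$. By (16), $u$ lies in the entry layer of $\mathcal C_\mu$.

Between the layers $\|y-\xi^\mu\|\le2\eta$, and inside them $\|y-\xi^\mu\|\le2$. So while $u$ remains in the cell,
$$\big\|u(t)-\xi^\mu-e^{-t}(u(0)-\xi^\mu)\big\|\le2\eta+\frac{32\eta}{d^3}\le\frac R{25}.\tag{17}$$
Since $\xi^\mu\in\mathcal L_\mu$, it follows that
$$\operatorname{dist}(u(t),\mathcal L_\mu)\le Re^{-t}+R/25<2R .$$
The point $\xi^\mu$ is at distance $\ell_\mu\ge d$ from $\Sigma_\mu$, so (17) also forces $u$ to leave the cell in finite time. It can leave only through $f_{\mu+1}=0$. At the exit time, (17) gives
$$e^{-t}\le\frac{\ell_\mu+d/12+R/25}{2\ell_\mu-d/12}\le0.57 ,$$
so $\operatorname{dist}(u,\mathcal L_\mu)\le R$.

On the hyperplane $f_{\mu+1}=0$, the components of $u-\sigma_{\mu+1}$ along $e_\mu$ and $e_{\mu+1}$ are opposite. Hence $\operatorname{dist}(u,\mathcal L_{\mu+1})=\operatorname{dist}(u,\mathcal L_\mu)\le R$. By induction, the trajectory passes through the cells in order forever.

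*Step 6: recall.* Between the layers of $\mathcal C_k$ we have $p_k\ge1-\eta e^{-N}$. This stage lasts at least $-\ln0.57-16\eta/d^3\ge1/2$, which is $\tau/2$ in the original units. At its end, (1) gives $v_i\xi_i^k\ge1-2e^{-\tau/2}-2e^{-N}$ for every $i$.

In the two layers at $\sigma_k$ we have $Q_k\le(d/3)^2$ and $Q_{k+1}\ge(11d/12)^2$, so $p_{k+1}<p_k$ by (14). By induction, each $t_k$ therefore falls within the passage through the layers at $\sigma_k$. On $[t_k,t_{k+1}]$, all memories other than $k-1$, $k$ and $k+1$ are silent. ∎

*Proof of Theorem 4(a).* For $d=1/(120\Gamma^2)$, the number $1/\eta$ is an absolute constant times $\Gamma^{10}$. So (13) holds when $C$ is large, and it remains to prove separation.

The points of $\Sigma_\mu$ are $x_\mu(a)=(1-a)\sigma_\mu+a\xi^\mu$ with $0\le a\le1/2$. Choose a grid of at most $1/d$ values such that every $a$ is within $d/2$ of one of them. If two segments are at distance less than $d$, then two of their grid points are within $3d$.

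Any nonconsecutive pair can be written as $\mu$ and $\nu=\mu+n$ with $2\le n\le P/2$. Since $\sigma_\nu=2^{-n}\sigma_\mu+\sum_{j=1}^n2^{-j}\xi^{\nu-j}$,
$$x_\mu(a)-x_\nu(a')=\lambda\,(\sigma_\mu-Y),\qquad\lambda=(1-a)-(1-a')2^{-n}\ge\tfrac14,$$
where $Y$ depends only on $\xi^\mu,\dots,\xi^\nu$.

Let $K=\lceil\log_2(1/d)\rceil$. Our assumptions give $K<P/2$, so $\sum_{j=1}^K2^{-j}\xi^{\mu-j}$ is independent of $Y$. Add to this sum an independent vector that is uniform on $[-2^{-K},2^{-K}]^N$. The result $U$ is uniform on $[-1,1]^N$, independent of $Y$, and within $2d$ of $\sigma_\mu$.

If the two grid points are within $3d$, then $\|U-Y\|\le14d$. In our norm, a ball of radius $\varrho$ has volume at most $(\sqrt{2\pi e}\,\varrho)^N$. So this event has probability at most $(29d)^N$. By a union bound, separation fails with probability at most
$$P^2d^{-2}(29d)^N\le d^{-2}4^{-N}.\qquad∎$$

*Proof of Theorem 4(b).* Take a grid of $\lceil\alpha\rceil^{2N}$ states such that each state in the cube is within $1/\alpha$ of a grid state in every coordinate. Rounding to the grid changes each $\alpha Ng_{\mu j}$ by at most $2N$. It therefore changes each $p_\mu$ by a factor of at most $e^{4N}$.

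For each of the $P$ indices $k$, recall supplies a state with $p_{k-1}+p_k+p_{k+1}\ge1/2$. Hence this sum is at least $e^{-4N}/2$ at some grid state. At any one state, these sums total $3$ over all $k$. So $Pe^{-4N}/2\le3\lceil\alpha\rceil^{2N}$. ∎
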